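\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Identification over Poisson ISI Channels with Imperfect Feedback: A Polynomial Staircase for a Fixed Molecule Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nanomachine carries a limited supply of molecules, and a scanner that reports absorptions back to it misses some of them. We study identification over the discrete-time Poisson channel with inter-symbol interference (ISI) under these two limitations. The taps, the peak rate, the positive dark current and the total budget $M$ are fixed, while the blocklength $n$ grows. The terminals can then agree on only a bounded amount of common randomness. Nevertheless, for all large budgets outside narrow transition windows, the optimal message length $\log N$ grows as an integer power of $n$, which we determine. It is $\Theta(n^k)$ between the thresholds $M_k$ and $M_{k+1}$, where $M_k=\Delta^2/(2\gamma\rho^{2k})$. Here $\gamma$ is the capacity per molecule, $\rho$ is the correlation between a dark count and its report, and $\Delta$ depends only on the two error probabilities. Deterministic encoders attain this law and randomized encoders cannot improve on it. The same law holds for finite memoryless channels with a free input of full output support and feedback of maximal correlation $\rho\in(0,1)$, and for one-way equality testing with imperfectly shared randomness.
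\end{abstract}

\section{Introduction}

In molecular communication (MC), a sender releases particles and a receiver counts those that arrive \cite{survey}. The discrete-time Poisson channel (DTPC) is a standard model for these counts. Background molecules appear in it as a dark current, and late arrivals as inter-symbol interference (ISI).

Often the receiver only has to check whether one particular message was sent. This is the identification (ID) problem of Ahlswede and Dueck \cite{AD}. Without feedback, deterministic ID over the DTPC supports a message length $\log N$ of order $n\log n$. The memoryless capacity in this scale is $1/2$ \cite{CDBW}, and bounds in the presence of ISI are given in \cite{SJPBDS,ZCBD}.

Noiseless feedback raises the message length to $e^{\Theta(n)}$. The terminals turn the channel noise into common randomness (CR), and the sender transmits a short hash \cite{ADF}; see \cite{MDJ} for second-order rates. Zhao, Colomer, Boche and Deppe \cite{ZCBD} brought this scheme to the DTPC with ISI under a peak constraint. They proposed medical imaging as the feedback link and asked about more complex feedback mechanisms. For noisy feedback over memoryless channels, bounds in the same exponential scale appear in \cite{AZ,ZBD}.

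An injected device has a finite reservoir, however long it stays in place. With a perfect scanner this hardly matters: the device can listen to the dark current for free and spend its molecules on the hash. With an imperfect scanner, molecules are also needed to reconcile the two views of the noise, and we show that the CR then stays bounded. This raises the question of what imperfect feedback is worth when it cannot be converted into CR.

In this work we answer that question for fixed taps and a large fixed budget $M$. The optimal message length climbs a staircase $\ldots,n^{k-1},n^k,n^{k+1},\ldots$ as $M$ increases, and we locate the $k$-th step up to a relative error that is exponentially small in $k$. For example, if the scanner sees half of the molecules, then away from the steps each doubling of a large reservoir multiplies the message length by a factor of order $n$. Every sufficiently large integer power of $n$ thus occurs as an optimal order of growth. To our knowledge, neither this hierarchy nor its converse was known.

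The closest earlier results concern imperfectly shared randomness. Bavarian, Gavinsky and Ito \cite{BGI} and Canonne, Guruswami, Meka and Sudan \cite{CGMS} showed that equality can be tested with constant communication when correlated samples are unlimited. The latter paper also limits the CR obtainable with little communication. Ghazi and Jayram \cite{GJ} treated the number of samples as a resource. Sending the index of the largest of many Gaussian projections is the idea of \cite{CGMS}. Our code applies it to polynomials of degree $k$, and our converse shows that no code does better. That polynomials split into nearly Gaussian building blocks is due to Kane \cite{Kane} and De and Servedio \cite{DS}; see also \cite{DMN,HMP}. The underlying central limit theorem goes back to \cite{deJong,NP}. We prove the version we need and combine it with a selection argument for codewords.

\textit{Outline}: Section~\ref{sec:model} gives the model and the results, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} concludes.

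\section{System Model and Main Results}\label{sec:model}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\Phi$ is the standard normal distribution function.

We use the channel of \cite{ZCBD} with a fixed memory $K$, taps $p_0,\dots,p_K\ge0$ summing to one, slot length $T_s$ and dark current $\lambda_0>0$. The release rates are $x_1,\dots,x_n$, and $x_t=0$ for $t\notin[n]$. Given the past, the count in slot $t\in[n+K]$ is
\[
Y_t\sim\Pois(\lambda_0+u_t),\qquad u_t=T_s\sum_{j=0}^Kp_jx_{t-j}.
\]
The scanner sees each counted molecule independently with probability $\eta\in(0,1)$. It may also add independent false counts of mean $\lambda_f\ge0$. After slot $t$, the sender alone learns
\[
Z_t=\mathrm{Bin}(Y_t,\eta)+\Pois(\lambda_f).
\]
A \emph{deterministic strategy} is a sequence of maps $x_t=x_t(z^{t-1})$ such that, for every feedback sequence,
\begin{equation}\label{eq:budget}
0\le x_t\le\hat E,\qquad T_s\sum_{t=1}^nx_t\le M.
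\end{equation}
Here $\hat E>0$, and we write $\hat u=\hat ET_s$. A \emph{randomized strategy} picks a deterministic one using private randomness.

\begin{definition}
Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. An $(n,N,M,\lambda_1,\lambda_2)$ ID code assigns to every $i\in[N]$ a strategy, with output law $\nu_i$, and a set $\mathcal D_i$ of output words, such that
\[
\nu_i(\mathcal D_i)\ge1-\lambda_1,\qquad \nu_i(\mathcal D_{i'})\le\lambda_2\quad(i\ne i').
\]
The largest $N$ is denoted by $N^{\rm d}(n,M)$ for deterministic strategies and by $N^{\rm r}(n,M)$ for randomized ones.
\end{definition}

Clearly $N^{\rm d}\le N^{\rm r}$, and both are nondecreasing in $M$. Given $\gamma>0$ and $\rho\in(0,1)$, define
\begin{equation}\label{eq:Mk}
\Delta=\Phi^{-1}(1-\lambda_1)+\Phi^{-1}(1-\lambda_2)>0,\qquad M_k=\frac{\Delta^2}{2\gamma\rho^{2k}}.
\end{equation}

\begin{theorem}\label{thm:poisson}
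For the DTPC with ISI and feedback described above, let
\[
\gamma=\Big(1+\frac{\lambda_0}{\hat u}\Big)\log\Big(1+\frac{\hat u}{\lambda_0}\Big)-1,\qquad
\rho^2=\frac{\eta^2\lambda_0}{\eta\lambda_0+\lambda_f}.
\]
There are $C$ and $k_0$, depending only on the channel and on $\lambda_1,\lambda_2$, such that for every integer $k\ge k_0$ and every fixed $M$, as $n\to\infty$,
\begin{align}
M\ge M_k+C\sqrt{kM_k}\quad&\Longrightarrow\quad\log N^{\rm d}(n,M)=\Omega(n^k),\label{eq:ach}\\
M\le M_k-C\sqrt{kM_k}\quad&\Longrightarrow\quad\log N^{\rm r}(n,M)=O(n^{k-1}).\label{eq:con}
\end{align}
\end{theorem}

Hence both message lengths are $\Theta(n^k)$ between the windows around $M_k$ and $M_{k+1}$. The implied constants may depend on $M$. The thresholds $M_k$ do not depend on the taps.

The law is not special to Poisson noise. Consider a discrete memoryless channel (DMC) $W(y|x)$ whose output is fed back through a DMC $V(z|y)$, with all alphabets finite. One input $0$ has cost $w(0)=0$, all others have $w(x)>0$, and \eqref{eq:budget} is replaced by $\sum_tw(x_t)\le M$. The \emph{maximal correlation} of a pair $(Y,Z)$ is the supremum of $E[\phi(Y)\psi(Z)]$ over centered $\phi,\psi$ of unit variance.

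\begin{theorem}\label{thm:dmc}
Suppose that $W(y|0)>0$ for all $y$, that $W(y|0)V(z|y)$ has maximal correlation $\rho\in(0,1)$, and that
\[
\gamma=\max_{x\ne0}\frac{D(W(\cdot|x)\|W(\cdot|0))}{w(x)}>0.
\]
Then the conclusion of Theorem~\ref{thm:poisson} holds with these $\gamma$ and $\rho$.
\end{theorem}

The constant $\gamma$ is Verd\'u's capacity per unit cost \cite{Verdu}.

\begin{corollary}\label{cor:eq}
Let two parties observe $n$ independent copies of a finite-valued pair with maximal correlation $\rho\in(0,1)$. They test equality of two elements of $[N]$ with errors $\lambda_1,\lambda_2$, using a single message of $M$ bits. Then the conclusion of Theorem~\ref{thm:poisson} holds with $\gamma=\log2$.
\end{corollary}

On the $k$-th step, strings of length $\ell$ therefore need $\Theta(\ell^{1/k})$ samples. With perfectly shared randomness, $O(\log\ell)$ bits suffice \cite{Newman}.

The last result shows that the growth in Theorems~\ref{thm:poisson} and \ref{thm:dmc} does not come from CR. It is in the spirit of \cite{Wits,CGMS}.

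\begin{theorem}\label{thm:cr}
In either channel model, for every $M$ and $\epsilon>0$ there is a $Q$, independent of $n$, with the following property. For every strategy, and all discrete variables $U$ computed by the sender and $U'$ computed from the output word, some set $\mathcal A$ of at most $Q$ values satisfies $\Pr[U=U'\notin\mathcal A]\le\epsilon$.
\end{theorem}

\section{Proof of Main Results}\label{sec:proof}

We treat both models together. In the converse for the DTPC we rename the output length $n+K$ as $n$.

\subsection{Three Properties of a Strategy}

Let $P_0$ be the law of $(Y_t,Z_t)$ when the input is always $0$. We call a word with law $P=P_0^n$ \emph{idle}. The expectation $E$, norms and inner products refer to the idle law. For a strategy, let $\tilde P$ be the law of $(Y^n,Z^n)$, and put
\[
\Lambda=d\tilde P/dP,\qquad f=E[\Lambda\mid Y^n].
\]
Thus $f$ is the density of the output law.

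We use one fact about Poisson variables. Let $O\sim\Pois(\alpha)$, and let $Y\sim\Pois(\alpha')$ be $O$ plus an independent Poisson variable. Then
\[
E[(1+h)^Oe^{-\alpha h}\mid Y]=(1+h\alpha/\alpha')^Ye^{-\alpha h}.
\]
Comparing powers of $h$ shows that conditional expectation maps the orthonormal Charlier polynomial of degree $j$ in $O$ to $(\alpha/\alpha')^{j/2}$ times the one in $Y$. The adjoint acts in the same way. In an idle slot, $Y$ and $Z$ are independent given the number $O\sim\Pois(\eta\lambda_0)$ of seen dark counts. Composing the two maps shows that $\rho$ in Theorem~\ref{thm:poisson} is the maximal correlation of $P_0$.

\begin{lemma}\label{lem:channel}
There are a constant $C_0$ and a variable $O$, jointly distributed with an idle letter $Y$, that depend only on the channel and have the following properties. The operator $Tg=E[g(O)\mid Y]$ is compact and has norm less than one on centered functions. For every $M$ there is a $B$ such that, for all $n$ and every randomized strategy:
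\begin{enumerate}
\item[(a)] $E\Lambda^{1+s}\le\exp\{M(\gamma s+C_0s^2)\}$ for $0\le s\le1$.
\item[(b)] A word with law $\tilde P$ arises from an idle word $(Y^n,Z^n)$ by overwriting the letters in a random set $S$ with $E|S|\le B$. The set and the new letters are functions of $Z^n$ and an independent seed.
\item[(c)] $f=T^{\otimes n}g$ with $g\ge0$ and $\|g\|_2\le B$. If the sender computes a discrete $U$, then $g=\sum_ug_u$ with $g_u\ge0$ and $\Pr[U=u,Y^n\in\mathcal E]=\langle T^{\otimes n}g_u,1_{\mathcal E}\rangle$ for all $\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim passes to mixtures, so let the strategy be deterministic.

(a) The feedback kernel is the same under $P$ and $\tilde P$. Hence $\Lambda=\prod_t\ell_t(Y_t)$, where the one-slot likelihood ratio $\ell_t$ is determined by $Z^{t-1}$. Put $w_t=w(x_t)$ for the DMC and $w_t=u_t$ for the DTPC, so that $\sum_tw_t\le M$. We claim that
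\[
\log E[\ell_t(Y_t)^{1+s}\mid Y^{t-1},Z^{t-1}]\le w_t(\gamma s+C_0s^2).
\]
For the DMC this is Taylor's formula in $s$. For the DTPC the left side is $\lambda_0[(1+u_t/\lambda_0)^{1+s}-1]-(1+s)u_t$. This is convex in $u_t\in[0,\hat u]$ and vanishes at $0$. It is therefore enough to check $u_t=\hat u$, which is again Taylor's formula. So the products of the factors $\ell_t^{1+s}e^{-w_t(\gamma s+C_0s^2)}$ form a supermartingale, and (a) follows.

(b) For the DMC, run the strategy, keep the idle letter when the input is $0$, and otherwise draw a new letter from the seed. Then $|S|\le M/\min_{x\ne0}w(x)$. For the DTPC, draw $\Pois(u_t)$ signal molecules in slot $t$, and add the seen ones to $Z_t$. Let $S$ be the set of slots containing a signal molecule, so $E|S|\le M$. For $t\in S$, redraw the dark count from $P_0(\cdot|Z_t)$ and add the signal molecules to it. The redrawing preserves the law, because the dark counts are independent given $Z^n$ and affect the sender only through $Z^n$.

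(c) For the DTPC, let $O_t$ count all molecules except the unseen dark ones. Then $Y^n-O^n$ is i.i.d.\ $\Pois((1-\eta)\lambda_0)$ and independent of $(O^n,U)$. Let $g$ and $g_u$ be the densities, relative to $\Pois(\eta\lambda_0)^n$, of the law of $O^n$ and of its part on $\{U=u\}$. The operator $T$ has singular values $\eta^{j/2}$. To bound $\|g\|_2$, compare with the process in which $O_t\sim\Pois(\eta\lambda_0)$ and the feedback is generated from $(O_t,u_t)$ by the true kernel. The argument of (a) then applies with $\eta\lambda_0$ in place of $\lambda_0$.

For the DMC, let $O_t$ consist of $Z_t$, an independent fair bit $\varepsilon_t$, and the letter $Y_t$ if $\varepsilon_t=1$. On centered functions, $T$ has squared norm $(1+\rho^2)/2$. The variable $g=\Lambda\prod_{t:x_t\ne0}2\varepsilon_t$ is a function of $O^n$, is bounded in terms of $M$, and has conditional mean $\Lambda$ given $(Y^n,Z^n)$. Take $g_u=g1_{\{U=u\}}$.
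\end{proof}

\subsection{Polynomials of the Idle Noise}

Fix a free ultrafilter on the blocklengths and take limits along it. For each $n$ we work with an idle word and an independent seed. Any finitely many tight sequences of real random variables have a limiting joint law. By Kolmogorov's extension theorem, all these limits live on one probability space, with measure $\PP$ and expectation $\EE$. We denote the limit of $F_n$ by $F$ and complete all $\sigma$-algebras. Continuous relations pass to the limit, and so do expectations of uniformly integrable sequences.

Write $\xi_t=(Y_t,Z_t)$. A \emph{form of order $d$} is a sequence
\[
F_n=\sum_{t\in[n]^d}a_n(t)\,\phi_1(\xi_{t_1})\cdots\phi_d(\xi_{t_d}).
\]
The functions $\phi_j$ are bounded, centered and independent of $n$. The arrays $a_n$ have bounded Euclidean norm and vanish when two indices coincide. Forms of order $0$ are bounded constants, and a \emph{polynomial} is a finite sum of forms. Orthogonality gives
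\begin{equation}\label{eq:l2}
\|F_n\|_2\le\sqrt{d!}\,\|a_n\|\prod_j\|\phi_j\|_2.
\end{equation}

For $\emptyset\ne I\subsetneq[d]$, let $\|a\|_I$ be the operator norm of $a$, viewed as a matrix with rows $t_I$ and columns $t_{I^c}$. A form of order $d\ge2$ is \emph{regular} if $\|a_n\|_I\to0$ for all such $I$. A slice of $a$ in which $t_j$ is fixed has Euclidean norm at most $\|a\|_{\{j\}}$. So the slices of a regular form tend to zero uniformly.

Let $\cF_d$ be the $\sigma$-algebra generated by the limits of forms of order at most $d$, and let $\cF_\infty=\bigvee_d\cF_d$. Let $R_d\subset L^2(\PP)$ be the closed span of the regular forms of order $d$. A superscript $Y$ or $Z$ means that the $\phi_j$ depend only on that letter; we then speak of $Y$-forms or $Z$-forms.

\begin{lemma}\label{lem:poly}
The following hold, and (a)--(c) also hold with a superscript $Y$ or $Z$.
\begin{enumerate}
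\item[(a)] A product of forms is a polynomial. Its $L^2$ norm is at most the product of the array norms times a constant that depends only on the functions $\phi_j$ involved.
\item[(b)] $\cF_d=\cF_1\vee\sigma(R_2,\dots,R_d)$.
\item[(c)] Each $R_d$ is a centered Gaussian space independent of $\cF_{d-1}$. Polynomials are dense in $L^2(\cF_\infty)$.
\item[(d)] The projection $\Pi=\EE[\,\cdot\mid\cF^Z_\infty]$ sends a polynomial $F$ to the limit of $E[F_n\mid Z^n]$. It maps $R_d^Y$ into $R_d^Z$ with norm at most $\rho^d$.
\item[(e)] Overwriting a tight number of letters, in any manner, changes a regular form by an amount that tends to zero in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a product of two forms with arrays $a,a'$, group the terms according to which indices coincide. For each coincidence write $\phi\phi'=E\phi\phi'+(\phi\phi'-E\phi\phi')$. Each resulting array is obtained by contracting $a$ with $a'$ over some indices and keeping a subset of the entries. By Cauchy--Schwarz its norm is at most $\|a\|\|a'\|$. Iterate and use \eqref{eq:l2}. The term without coincidences has as its array the off-diagonal part of $a\otimes a'$, and all other terms have lower order.

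(b) Bounded sequences of off-diagonal arrays of order $d$, modulo null sequences, form a Hilbert space under the limiting inner product. Let $\mathcal N$ be the closed span of the off-diagonal parts of products $b_n(t_I)b'_n(t_{I^c})$, where $b_n,b_n'$ have bounded norm and $\emptyset\ne I\subsetneq[d]$. By the last sentence of (a) and by \eqref{eq:l2}, a form with array in $\mathcal N$ is $\cF_{d-1}$-measurable. An array orthogonal to $\mathcal N$ is regular, as we see by taking $b_n,b_n'$ to be its top singular vectors. Decompose orthogonally and use induction on $d$.

(c) Expand $E[F_1\cdots F_r]$, for forms $F_j$ with arrays $a_j$, by the moment--cumulant formula. We obtain a fixed linear combination of sums, one for each partition of all index positions into blocks. In each sum, the positions in a block share one index, which ranges over $[n]$. Only partitions whose blocks have at least two positions, and at most one from each factor, contribute.

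Suppose that $F_1$ is regular and shares blocks with at least two other factors, one of which is $F_2$. Multiply $a_3,\dots,a_r$ and sum over the blocks that meet neither $F_1$ nor $F_2$. Merging two arrays at a time and using Cauchy--Schwarz shows that the resulting array $c$ has norm at most $\prod_{j\ge3}\|a_j\|$. Group the remaining indices according to which of $a_1,a_2,c$ contain them. The sum is then bounded by
\[
\Big|\sum_{u,v,w,x}a_1(u,v,x)\,a_2(u,w,x)\,c(v,w,x)\Big|\le\max_x\|a_1(\cdot,\cdot,x)\|_{\rm op}\,\|a_2\|\,\|c\|.
\]
If the group $x$ is empty, then $u$ and $v$ are not, and the maximum is some $\|a_1\|_I$. Otherwise the maximum is at most the largest norm of a slice. In both cases it tends to zero.

Now let $F_1$ be regular of order $d$, and let all other factors have order at most $d$. The only surviving partitions pair $F_1$ completely with one other factor of order $d$. Hence
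\[
\EE[F_1\cdots F_r]=\sum_{j\ge2}\EE[F_1F_j]\;\EE\prod_{l\ne1,j}F_l.
\]
Let $X$ be a finite sum of regular forms of order $d$, and let $G$ be a product of forms of lower order. Then $\EE[XG]=0$ and $\EE[X^mG]=(m-1)\EE[X^2]\,\EE[X^{m-2}G]$ for $m\ge2$.

We use the standard fact that, for a family of variables with finite exponential moments, the algebra they generate is dense in $L^2$ of their $\sigma$-algebra. Forms of order one are sub-Gaussian by Hoeffding's inequality. By (b) and induction, the products $G$ therefore span a dense subspace of $L^2(\cF_{d-1})$. So the conditional moments of $X$ given $\cF_{d-1}$ are those of a fixed Gaussian law. The Cram\'er--Wold device and passage to the closure give the first claim. The same density fact gives the second.

(d) Conditioning on $Z^n$ replaces each $\phi_j$ by $E[\phi_j\mid Z]$ and keeps the array. The result is a sum of $Z$-forms, and it has the same inner products as $F$ with all $Z$-forms. By (c), its limit is $\Pi F$. A sum of $Y$-forms of order $d$ splits into orthogonal parts indexed by sets of $d$ slots. Their images are orthogonal as well. On each part the map is the $d$-fold tensor power of an operator of norm $\rho$.

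(e) Let $S$ be the overwritten set. Expanding the product expresses the change as a sum over nonempty $I\subseteq[d]$ and $t_I\in S^I$. Each term is a bounded factor times the idle value of the form $F_n^{t_I}$ with array $a_n(t_I,\cdot)$. By (a), for some constant $c$,
\[
E\max_{t_I}|F_n^{t_I}|^4\le c\sum_{t_I}\|a_n(t_I,\cdot)\|^4\le c\,\|a_n\|^2\max_{t_I}\|a_n(t_I,\cdot)\|^2\to0.
\]
The number of terms is tight, which proves the claim.
\end{proof}

Output densities are close to polynomials. Indeed, for every $\delta>0$ we can write
\begin{equation}\label{eq:split}
T^{\otimes n}=T_1+T_2,\qquad\|T_2\|\le\delta,\qquad\|T_1g\|_4\le C_\delta\|g\|_2,
\end{equation}
where $T_1g$ is a sum of a fixed number of $Y$-forms with arrays of norm at most $\|g\|_2$. To see this, keep the product singular functions of $T^{\otimes n}$ whose singular value exceeds $\delta/2$. By Lemma~\ref{lem:channel}, each involves boundedly many slots, and only finitely many singular functions of $T$ occur. Replace the nonconstant ones by bounded centered approximations, using \eqref{eq:l2}. The $L^4$ bound follows from Lemma~\ref{lem:poly}(a). With Lemma~\ref{lem:channel}(c) we conclude:
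\begin{equation}\label{eq:meas}
\text{every limit of output densities with budget $M$ lies in }L^2(\cF_\infty^Y).
\end{equation}

\subsection{Proof of Theorems \ref{thm:poisson} and \ref{thm:dmc}: Achievability}

By monotonicity we may assume $M_k\le M\le2M_k$, with $k$ large. Then $\log M=O(k)$ and $\rho^{2k}=\Theta(1/M)$. In estimates involving $M$ and $k$, the implied constants depend only on the channel and on $\lambda_1,\lambda_2$.

\textit{Step 1: Sending an index.} We first transmit one of $J$ indices with error at most $1/M$, where
\begin{equation}\label{eq:J}
\log J=\gamma M-O(\sqrt{M\log M}).
\end{equation}
Use pulse-position modulation as in \cite{Verdu}. For the DTPC, take $J$ windows of length $\ell+K$, where $\ell=\lfloor M/\hat u\rfloor$, and release at rate $\hat E$ in the first $\ell$ slots of the chosen window. Slots $K+1,\dots,\ell$ of that window are i.i.d.\ $\Pois(\lambda_0+\hat u)$, and the other windows are idle. For the DMC, put $K=0$ and repeat an input $x$ attaining $\gamma$ for $\ell=\lfloor M/w(x)\rfloor$ slots.

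The decoder looks for the unique window whose likelihood ratio on these slots exceeds $2MJ$. In the chosen window, the log-likelihood ratio is an i.i.d.\ sum with mean $\gamma M-O(1)$. By Chernoff's bound, a suitable $J$ satisfying \eqref{eq:J} makes this window fail with probability at most $1/(2M)$. By Markov's inequality, each other window passes with probability at most $1/(2MJ)$. The number of slots used does not depend on $n$.

\textit{Step 2: The codebook.} Let $m=\lfloor n/(k+1)\rfloor$, and split the first $km$ slots into intervals $I_1,\dots,I_k$ of length $m$. Consider arrays supported on $I_1\times\dots\times I_k$ with entries $\pm m^{-k/2}$. For random signs, each $p\times q$ matrix $A$ occurring in the definition of $\|a\|_I$ satisfies $E\operatorname{tr}(AA^{\sf T})^2\le1/p+1/q\le2/m$. So at least half of the arrays have $\|a\|_I^4\le2^{k+2}/m$ for all $I$.

Fix $\epsilon>0$. By Hoeffding's inequality, for given $a$ at most a fraction $2e^{-\epsilon^2m^k/2}$ of the arrays $a'$ have $|\langle a,a'\rangle|>\epsilon$. Greedy selection therefore gives at least $\frac14e^{\epsilon^2m^k/2}$ arrays that satisfy the norm bounds and have pairwise inner products of modulus at most $\epsilon$. Give each message $i$ its own arrays $a_{i,1},\dots,a_{i,J}$. Then $\log N=\Omega(n^k)$.

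Choose bounded centered $\phi(Y),\psi(Z)$ of unit variance such that $r=(E\phi\psi)^k$ lies in $[(1-1/M)\rho^k,\rho^k]$. Put
\[
F_{i,j}=\sum_ta_{i,j}(t)\prod_{l=1}^k\phi(Y_{t_l}),\qquad G_{i,j}=\sum_ta_{i,j}(t)\prod_{l=1}^k\psi(Z_{t_l}).
\]
The sender stays idle for $km$ slots and then transmits the first index $j^*$ that maximizes $G_{i,j}$. The receiver decodes $\hat j$ and accepts $i'$ if
\[
F_{i',\hat j}>\tau:=\Phi^{-1}(1-\lambda_2+2/M).
\]

\textit{Step 3: The errors.} For any sequence of message pairs, the forms involved are regular. By Lemma~\ref{lem:poly}(c), their limit along any ultrafilter is jointly Gaussian. Its covariances are within $\epsilon$ of those of an ideal model, in which the pairs $(F_{i,j},G_{i,j})$ are independent standard pairs of correlation $r$. The acceptance events have boundaries of measure zero. It therefore suffices to meet the error constraints strictly in the ideal model, and then to take $\epsilon$ small and $n$ large.

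In the ideal model, $F_{i',j^*}$ is standard normal for $i'\ne i$. The error of the second kind is thus at most $\lambda_2-2/M+1/M$.

For large $M$, the Gaussian tail estimate gives $G_{i,j^*}\ge v:=\sqrt{2\log J}-1$ with probability at least $1-1/M$. Moreover, $F_{i,j^*}$ equals $rG_{i,j^*}$ plus independent Gaussian noise of variance $1-r^2$. The error of the first kind is therefore at most
\[
\Phi\Big(\frac{\tau-rv}{\sqrt{1-r^2}}\Big)+\frac2M.
\]
This is below $\lambda_1$ once $rv\ge\Delta+O(1/M)$. By \eqref{eq:J}, $v=\sqrt{2\gamma M}-O(\sqrt k)$, so it is enough that $\sqrt M\ge\sqrt{M_k}+O(\sqrt k)$. This proves \eqref{eq:ach}.\hfill$\square$

\subsection{Proof of Theorems \ref{thm:poisson} and \ref{thm:dmc}: Converse}

We show that a code with $\log N\gg n^{k-1}$ contains a message whose output law differs from an average output law only through regular forms of order at least $k$. The sender sees these with correlation at most $\rho^k$. The message is found by an energy-increment argument, in the spirit of \cite{FK}.

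\begin{lemma}\label{lem:select}
Let $f_1,\dots,f_N$, $N\ge2$, be vectors in a Hilbert space with $\|f_i\|^2\le B'$. There is a set $\mathcal S\subseteq[N]$ with $|\mathcal S|\ge\sqrt N$ whose average $\bar f$ satisfies, for every finite subset $\mathcal T$ of the unit ball,
\[
\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\max_{g\in\mathcal T}|\langle f_i-\bar f,g\rangle|\le\sqrt{\frac{2B'\log(2|\mathcal T|)}{\log N}}.
\]
\end{lemma}

\begin{proof}
Write $\bar f_{\mathcal S}$ for the average over $\mathcal S$, and choose a nonempty $\mathcal S$ maximizing $\|\bar f_{\mathcal S}\|^2+2B'\log|\mathcal S|/\log N$. Comparison with $[N]$ gives $|\mathcal S|\ge\sqrt N$. Partition $\mathcal S$ according to a maximizing $g$ and the sign of the inner product. This gives at most $2|\mathcal T|$ classes $\mathcal S_j$, of relative sizes $q_j$. The square of the left side is at most
\[
\sum_jq_j\|\bar f_{\mathcal S_j}-\bar f\|^2=\sum_jq_j\big(\|\bar f_{\mathcal S_j}\|^2-\|\bar f\|^2\big)\le\frac{2B'}{\log N}\sum_jq_j\log\frac1{q_j},
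\]
where the last step uses maximality. The final sum is at most $\log(2|\mathcal T|)$.
\end{proof}

By monotonicity, assume $M_k/2\le M\le M_k$ with $k$ large. Suppose that randomized codes satisfy $\log N_n/n^{k-1}\to\infty$ along a subsequence, and take an ultrafilter containing that subsequence. We will show that $\sqrt M\ge\sqrt{M_k}-O(\sqrt k)$, which proves \eqref{eq:con}.

\textit{Step 1: The common part.} By Lemma~\ref{lem:channel}(a), the output densities are bounded in $L^2$. Lemma~\ref{lem:select} gives subcodes $\mathcal S_n$ with average densities $\bar f_n$. An average is itself the density of a randomized strategy, so $\bar f\in L^2(\cF^Y_\infty)$ by \eqref{eq:meas}.

Put $H=\bigoplus_{d\ge k}R_d^Y$. By Lemma~\ref{lem:poly}, $\cF_\infty^Y=\cF^Y_{k-1}\vee\sigma(H)$, and $\Pi$ has norm at most $\rho^k$ on $H$. A measurable function depends on only countably many generators. Hence there is a separable closed subspace $H_0\subseteq H$ such that $\bar f$ is measurable with respect to
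\[
\cG=\cF^Y_{k-1}\vee\sigma(H_0).
\]
Enlarge $H_0$, keeping it separable, so that it is invariant under the self-adjoint operator $A=(\Pi|_H)^*\Pi|_H$. Let $H_1=H\ominus H_0$.

\textit{Step 2: Choosing a message.} Fix a countable set $\mathcal R$ of regular $Y$-forms whose closed span contains $H_0$. A \emph{test} is a product of finitely many members of $\mathcal R$ and finitely many $Y$-forms of order less than $k$. The latter have arbitrary arrays of norm at most one, and their functions $\phi_j$ are centered indicators of single letters. The \emph{shape} of a test is all of its data except these arrays. There are countably many shapes.

By Lemma~\ref{lem:poly}(a), the tests of one shape are bounded in $L^2$, and for each $\epsilon>0$ they have an $\epsilon$-net of logarithmic size $O(n^{k-1})=o(\log N_n)$. Let $e_{n,j}(i)$ be the supremum of $|\langle f_{i}-\bar f_n,g\rangle|$ over the tests $g$ of the $j$-th shape. By Lemma~\ref{lem:select}, its average over $i\in\mathcal S_n$ tends to zero. Choose $i_n\in\mathcal S_n$ to minimize $\sum_j2^{-j}\min\{1,e_{n,j}(i)\}$. Then $e_{n,j}(i_n)\to0$ for every $j$.

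From now on, $f$, $\Lambda$ and $\chi$ denote the limits of the output density, the likelihood ratio and the indicator of $\mathcal D_{i_n}$ for this message. The difference $f-\bar f$ is orthogonal to all tests. Among the allowed factors, those of order one and the regular ones have exponential moments. They generate a $\sigma$-algebra containing $\cG$, by Lemma~\ref{lem:poly}(b), \eqref{eq:l2} and the density of the span of the centered indicators. Consequently
\begin{equation}\label{eq:same}
\EE[f\mid\cG]=\bar f.
\end{equation}
Since $|\mathcal S_n|\to\infty$, the error constraints give
\begin{equation}\label{eq:errors}
\EE[f\chi]\ge1-\lambda_1,\qquad\EE[\bar f\chi]\le\lambda_2.
\end{equation}

Let $\tilde\PP$ be the probability measure with density $\Lambda$, and let $\tilde\EE$ be its expectation. We have $\tilde\EE G=\EE[fG]$ for polynomials $G$ in the output, and hence for all $G\in L^2(\cF^Y_\infty)$. Put $s=\sqrt{(\log M)/M}$ and $\beta=\gamma M+(C_0+1)\sqrt{M\log M}$. Lemma~\ref{lem:channel}(a) and Fatou's lemma give $\tilde\PP[\Lambda>e^\beta]\le e^{-s\beta}\EE\Lambda^{1+s}\le1/M$. Thus every event $\mathcal E$ satisfies
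\begin{equation}\label{eq:tilt}
\tilde\PP(\mathcal E)\le e^\beta\,\PP(\mathcal E)+1/M.
\end{equation}

\textit{Step 3: The noise that the sender cannot influence.} Let $\Gamma$ be a finite vector of orthonormal elements of $H_1$, and write
\[
\Gamma=\Gamma^Z+\Gamma',\qquad\Gamma^Z=\Pi\Gamma.
\]
Both parts lie in the Gaussian space $\bigoplus_{d\ge k}R_d$, which is independent of $\cF_{k-1}$. For $X\in H_1$ and $X_0\in H_0$ we have $\langle\Pi X,X_0\rangle=\langle X,AX_0\rangle=0$. So both parts are orthogonal to $H_0$. In addition, $\Gamma'$ is orthogonal to every $R_d^Z$. Under $\PP$ it follows that $\Gamma^Z$ is independent of $\cG$, and that $\Gamma'$ is independent of
\[
\mathcal H=\cF_{k-1}\vee\sigma(H_0)\vee\cF_\infty^Z.
\]
Moreover,\begin{equation}\label{eq:cov}
\operatorname{Cov}\Gamma^Z\preceq\rho^{2k}I,\qquad\operatorname{Cov}\Gamma'\succeq(1-\rho^{2k})I.
\end{equation}

\emph{Claim.} Under $\tilde\PP$, the vector $\Gamma'$ keeps its law and is independent of $\cG\vee\sigma(\Gamma^Z)$.

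To prove this, let $\mathcal Z$ be generated by the limits $\zeta$ of uniformly bounded functions of $Z^n$ and the seed. For such $\zeta$ and any polynomial $F$, Lemma~\ref{lem:poly}(d) gives $\EE[\zeta F]=\EE[\zeta\,\Pi F]$. Hence $\EE[\zeta\mid\cF_\infty]=\Pi\zeta$, which is $\mathcal H$-measurable. For bounded $\mathcal H$-measurable $G$ and bounded $\varphi$, we obtain
\[
\EE[\zeta G\varphi(\Gamma')]=\EE[(\Pi\zeta)G\varphi(\Gamma')]=\EE[\zeta G]\;\EE\varphi(\Gamma').
\]
The variables $\zeta$ are closed under products, so $\Gamma'$ is independent of $\mathcal H\vee\mathcal Z$ under $\PP$.

For a polynomial $F$, let $F^\sharp$ be the limit of its values on the overwritten word of Lemma~\ref{lem:channel}(b). The family $(F^\sharp)$ has the same law under $\PP$ as the family $(F)$ has under $\tilde\PP$. By Lemma~\ref{lem:poly}(e), $F^\sharp=F$ for regular forms. Since $\tilde\PP\ll\PP$, this equality of laws extends to the closed spans, with $X^\sharp=X$ for $X\in\bigoplus_{d\ge2}R_d$.

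For a $Y$-form of order one, with new letters $Y_t^\sharp$,
\[
F_n^\sharp=F_n+\sum_{t\in S}a_n(t)\big(\phi(Y_t^\sharp)-\phi(Y_t)\big).
\]
Keeping only the $q$ slots with the largest $|a_n(t)|$ changes the sum by $O(|S|/\sqrt q)$. For each kept slot, $\phi(Y_t)$ is a form of order one, and the remaining quantities are functions of $Z^n$ and the seed. Letting $q\to\infty$ shows that $F^\sharp$ is $\cF_1\vee\mathcal Z$-measurable.

Finally, $\cG\vee\sigma(\Gamma^Z)$ is generated by the $Y$-forms of order one together with $R_2^Y,\dots,R_{k-1}^Y$, $H_0$ and $\Gamma^Z$. The operation $\sharp$ sends each of these generators to an $\mathcal H\vee\mathcal Z$-measurable variable, and it fixes $\Gamma'$. The claim follows.

\textit{Step 4: A Gaussian estimate.} By \eqref{eq:meas}, we may replace $\chi$ in \eqref{eq:errors} by its conditional expectation given $\cF_\infty^Y=\cG\vee\sigma(H_1)$. Fix $\epsilon>0$. Approximation in $L^2$ gives a finite vector $\Gamma$ as in Step 3 and a function $h=h(\omega,\Gamma)$ such that
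\[
\tilde\EE h\ge1-\lambda_1-\epsilon,\qquad\EE[\bar fh]\le\lambda_2+\epsilon.
\]
Here $\omega$ stands for the dependence on $\cG$, and $h$ takes values in a compact subinterval of $(0,1)$. Define
\[
\Psi(\omega,x)=\Phi^{-1}\big(\EE_{\Gamma'}h(\omega,x+\Gamma')\big).
\]
Apply the Neyman--Pearson lemma to two shifts of $\Gamma'$. Together with \eqref{eq:cov}, it shows that $\Psi$ is $(1-\rho^{2k})^{-1/2}$-Lipschitz in $x$ (compare \cite{BL}). Under $\PP$ and given $\cG$, the variable $\Psi=\Psi(\omega,\Gamma^Z)$ is therefore an $L$-Lipschitz function of a standard Gaussian vector, where
\[
L=\frac{\rho^k}{\sqrt{1-\rho^{2k}}}.
\]

Let $\mu=\EE[\Psi\mid\cG]$ and $b=L\sqrt{2(\beta+\log M)}$. Gaussian concentration gives $\PP[\Psi>\mu+b]\le e^{-\beta}/M$. By \eqref{eq:tilt}, this event has $\tilde\PP$-probability at most $2/M$. The claim of Step 3 now yields
\begin{equation}\label{eq:one}
1-\lambda_1-\epsilon\le\tilde\EE h=\tilde\EE\,\Phi(\Psi)\le\tilde\EE\,\Phi(\mu+b)+2/M.
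\end{equation}
By the Gaussian Poincar\'e inequality, $\EE[h\mid\cG]=\EE[\Phi(\Psi)\mid\cG]\ge\Phi(\mu)-L$. Using \eqref{eq:same}, we get
\begin{equation}\label{eq:two}
\lambda_2+\epsilon\ge\EE\big[\bar f\,\EE[h\mid\cG]\big]=\tilde\EE\big[\EE[h\mid\cG]\big]\ge\tilde\EE\,\Phi(\mu)-L.
\end{equation}

The map $p\mapsto\Phi(\Phi^{-1}(p)+b)$ is increasing and concave, since its derivative is $\exp(-b\Phi^{-1}(p)-b^2/2)$. Combine \eqref{eq:one} and \eqref{eq:two} by Jensen's inequality, and let $\epsilon\to0$:
\[
b\ge\Phi^{-1}(1-\lambda_1-2/M)+\Phi^{-1}(1-\lambda_2-L)=\Delta-O(\rho^k).
\]
On the other hand, $b=\rho^k\big(\sqrt{2\gamma M}+O(\sqrt k)\big)$. Hence $\sqrt M\ge\sqrt{M_k}-O(\sqrt k)$, which completes the proof of Theorems~\ref{thm:poisson} and \ref{thm:dmc}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:eq}}

For achievability, use the code of Section III-C with $J=2^M$ and send the index directly.

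For the converse, consider the DMC whose output consists of the receiver's sample and an independent bit. The bit is uniform under the free input, and the sender can set it to either value at cost one. Let $V$ generate the sender's sample from the receiver's. This channel has $\gamma=\log2$ and maximal correlation $\rho$. Any protocol yields an ID code of length $n+M$: stay idle for $n$ slots, then set the next $M$ bits. Theorem~\ref{thm:dmc} applies. Private coins at the receiver are covered too, since the converse used only that $0\le\chi\le1$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:cr}}

Let $\mathcal E_u=\{U'=u\}$ and $\mathcal A=\{u:P(\mathcal E_u)>1/Q\}$, so $|\mathcal A|\le Q$. For $u\notin\mathcal A$, Lemma~\ref{lem:channel}(c), \eqref{eq:split} and H\"older's inequality give
\[
\Pr[U=U'=u]=\langle T^{\otimes n}g_u,1_{\mathcal E_u}\rangle\le\big(\delta+C_\delta Q^{-1/4}\big)\,\|g_u\|_2\,P(\mathcal E_u)^{1/2}.
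\]
Since $g_u\ge0$, we have $\sum_u\|g_u\|_2^2\le\|g\|_2^2\le B^2$. By Cauchy--Schwarz, the sum over $u\notin\mathcal A$ is at most $(\delta+C_\delta Q^{-1/4})B$. Choose $\delta$ small and then $Q$ large.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

We determined the order of the optimal ID message length over the DTPC with fixed ISI and imperfect feedback, for every large fixed molecule budget outside narrow transition windows. It is an integer power of the blocklength, and the power rises by one each time the budget is multiplied by $\rho^{-2}$. The same holds for the finite memoryless channels of Theorem~\ref{thm:dmc}. In both models the common randomness stays bounded, so the growth comes from correlation that the terminals never reconcile.

The result is asymptotic in $n$. Our code needs $n$ to be at least exponential in $M$, and the converse uses compactness and gives no explicit constants. We have not determined the exact position of a step within its window, the steps with $k<k_0$, or the behavior when $M$ or $K$ grows with $n$. A quantitative version of Lemma~\ref{lem:poly} would be a first step towards the last of these questions.

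\end{document}
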